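# A SHORT CONVERGENCE PROOF FOR CONSTRAINED BUNDLE METHODS WITH UPPER INEXACT ORACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ackooij and Sagastizábal proposed a bundle method for convex constrained problems on a compact set, with a bounded oracle whose cuts may lie above the functions. We give a short, self-contained proof of their asymptotic bounds. It rests on one observation: the larger of the two sides of the noise test controls the optimality gap of the model, whether the iteration is serious, null or noisy. We make explicit four conditions on which the original argument relies. The error bound covers every cut in the bundle. The prox-parameter vanishes along any infinite sequence of noisy iterations at a fixed center. Limits of the penalties are taken along the same iterations as in that argument. When the error is zero, the optimality claim assumes a Slater point. One-dimensional examples show that the result is false if any of the four is omitted.

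**Key words.** Bundle Methods, Inexact Oracles, Improvement Functions, Noise Attenuation

**AMS subject classifications.** 49M37, 65K05, 90C25

## 1. Introduction and Motivation.

The operator of a hydro valley must plan generation before the inflows are known, and may ask that all reservoir levels stay admissible with a prescribed probability. For suitable distributions this leads to a problem

$$\min_{x\in X}\{f(x): c(x)\le 0\},\tag{1.1}$$

where $f,c:\mathbb R^n\to\mathbb R$ are convex and $X$ is nonempty, convex and compact. Values and gradients of $c$ come from numerical integration, with errors of either sign. A computed cut can therefore pass above the graph it should support. An oracle with this behaviour is called *upper*.

Bundle methods for (1.1) based on improvement functions were studied in [9] for exact oracles and in [5] for inexact ones. Noise attenuation, which lengthens the step when the data look inconsistent, goes back to [4]; a general theory for unconstrained problems is in [8]. Van Ackooij and Sagastizábal [10] treated (1.1) with upper oracles. Their main result, [10, Thm. 4.1], says in what sense the accumulation points are feasible and optimal up to the oracle error. Its proof analyzes an aggregate subgradient and an aggregate error three times, once for each way in which the algorithm can run forever.

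We replace these analyses by one inequality, valid at every iteration, for a scalar that the algorithm already computes. What remains is to see that this scalar tends to zero. Only the optimality condition for a convex program is taken from the literature.

Read literally, the statement of [10, Thm. 4.1] is false. We prove it with the four conditions listed in the abstract, all of which the argument in [10] also uses, and we show that none can be dropped. Aggregated bundles, varying penalties and the full range of test parameters are all allowed. Numbering and comments refer to the preprint version of [10]; we have not compared it with the journal text.

The paper is organized in four further sections. Sec. 2 recalls the method, and Sec. 3 contains the two lemmas that make up the proof. The theorem is in § 4.1, and § 4.2 compares statement and proof with earlier work. The counterexamples in Sec. 5 play no part in the proof.

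## 2. Setting up the Constrained Bundle Method.

The method described in this section is that of [10]. We write $D$ for the diameter of $X$ and $a_+=\max(a,0)$.

**2.1. Oracle and model.** When called at $x^j\in X$, the oracle returns two *cuts*,

$$\ell_f^j(y)=f^j+\langle g_f^j,y-x^j\rangle,\qquad \ell_c^j(y)=c^j+\langle g_c^j,y-x^j\rangle .$$

Its output is bounded: for some $\Gamma$ and all calls,

$$|f^j|,\ |c^j|,\ \|g_f^j\|,\ \|g_c^j\|\le\Gamma .\tag{2.1}$$

At iteration $k$, the *bundle* holds finitely many cuts for $f$ and for $c$, or convex combinations of such cuts. Their maxima are denoted by $\check f_k$ and $\check c_k$. The error at iteration $k$ is a number $\varepsilon^k$ such that

$$\check f_k\le f+\varepsilon^k\ \text{ and }\ \check c_k\le c+\varepsilon^k\ \text{ on }X,\qquad \varepsilon:=\limsup_k\varepsilon^k\in[0,\infty).\tag{2.2}$$

The method also stores a *center* $\hat x^k\in X$ with its oracle values $\hat f^k,\hat c^k$. Penalties $\rho_k\ge0$ and $\sigma_k\in[0,1]$ determine two targets, a model and a reference value:

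$$\begin{gathered}\tau_1^k=\hat f^k+\rho_k\hat c^k_+,\qquad \tau_2^k=\sigma_k\hat c^k_+,\\ \mathscr M_k=\max(\check f_k-\tau_1^k,\ \check c_k-\tau_2^k),\qquad h_k=\max(\hat f^k-\tau_1^k,\ \hat c^k-\tau_2^k)=(1-\sigma_k)\hat c^k_+ .\end{gathered}\tag{2.3}$$

Given a prox-parameter $\mu_k\in(0,\mu_{\max}]$, let $q_k(y)=\frac12\mu_k\|y-\hat x^k\|^2$. The next iterate $x^{k+1}$ is the minimizer in

$$w_k=\min_{y\in X}\{\mathscr M_k(y)+q_k(y)\}.\tag{2.4}$$

Optimality provides $G^k\in\partial\mathscr M_k(x^{k+1})$ with

$$\langle G^k+\mu_k(x^{k+1}-\hat x^k),\,y-x^{k+1}\rangle\ge0\quad\text{for all }y\in X.\tag{2.5}$$

The *aggregate linearization* is $\mathtt M^k(y)=\mathscr M_k(x^{k+1})+\langle G^k,y-x^{k+1}\rangle$.

**2.2. Tests for noise and descent.** Put $d_k=\|x^{k+1}-\hat x^k\|$. The predicted decrease and the noise threshold are

$$\delta^k=h_k-\mathscr M_k(x^{k+1})-\tfrac12\alpha_k\mu_kd_k^2,\qquad \theta^k=\tfrac12(1-\alpha_k-\beta_k)\mu_kd_k^2 .\tag{2.6}$$

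Here $\alpha_k\in[0,2]$ and $-1\le\beta_k\le1-\alpha_k-B$ for a fixed $B>0$. Thus

$$\tfrac12B\mu_kd_k^2\le\theta^k\le\mu_kD^2 .\tag{2.7}$$

For a fixed $m\in(0,1)$, the descent test is

$$\begin{cases}f^{k+1}\le\hat f^k-m\delta^k\ \text{ and }\ c^{k+1}\le0,&\text{if }\hat c^k\le0,\\ c^{k+1}\le\hat c^k-m\delta^k,&\text{if }\hat c^k>0.\end{cases}\tag{2.8}$$

**2.3. The solver.**

**Algorithm 2.1.**

- **Step 0 (Initialization).** Choose $\hat x^0=x^0\in X$, a tolerance $\mathrm{TOL}\ge0$ and the initial parameters. Form the bundle from the cuts at $x^0$, and set $k=0$.
- **Step 1 (Subproblem).** Solve (2.4) and compute $\delta^k$ and $\theta^k$.
- **Step 2 (Noise test).** If $\delta^k<\theta^k$, the iteration is *noisy*. In that case keep the center, bundle and penalties, choose $\mu_{k+1},\alpha_{k+1},\beta_{k+1}$, and begin iteration $k+1$ at Step 1.
- **Step 3 (Oracle call).** Stop if $\delta^k\le\mathrm{TOL}$. Otherwise call the oracle at $x^{k+1}$.
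- **Step 4 (Descent test).** If (2.8) holds, the iteration is *serious*, and $x^{k+1}$ becomes the center, with values $f^{k+1},c^{k+1}$. If not, the iteration is *null*, and the center and its values are kept.
- **Step 5 (Updates).** Choose the next bundle and parameters, and begin iteration $k+1$ at Step 1.

The choices are subject to two requirements. After a null iteration $k$,

$$\mu_{k+1}\ge\mu_k,\qquad \mathscr M_{k+1}\ge\mathtt M^k,\qquad \mathscr M_{k+1}\ge\max(\ell_f^{k+1}-\tau_1^k,\ \ell_c^{k+1}-\tau_2^k).\tag{2.9}$$

If finitely many iterations are serious and infinitely many are noisy, then

$$\mu_k\to0\quad\text{along the noisy iterations.}\tag{2.10}$$

To enforce (2.10), one can halve $\mu_k$ at each noisy iteration and forbid any increase until the next serious one. This is the safeguard of [4].

**Proposition 2.2 (Failure of the descent test).** *If iteration $k$ is null, then*

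$$\max(f^{k+1}-\tau_1^k,\ c^{k+1}-\tau_2^k)>h_k-m\delta^k .$$

*Proof.* If $\hat c^k>0$, subtract $\tau_2^k$ from both sides of $c^{k+1}>\hat c^k-m\delta^k$. If $\hat c^k\le0$, then $\tau_1^k=\hat f^k$ and $\tau_2^k=h_k=0$. In this case either $f^{k+1}-\hat f^k>-m\delta^k$, or $c^{k+1}>0\ge-m\delta^k$, since $\delta^k\ge\theta^k\ge0$. □

## 3. Asymptotic Analysis.

Suppose that the algorithm never stops and that the conditions of Sec. 2 hold. Define the *residual* as the larger side of the noise test:

$$r_k=\max(\delta^k,\theta^k)\ge0 .$$

It equals $\theta^k$ at noisy iterations and $\delta^k$ at all others.

**Lemma 3.1 (The residual bounds the model gap).** *For every $k$ and every $y\in X$,*

$$h_k-\mathscr M_k(y)\le r_k+D\sqrt{2\mu_{\max}r_k/B}.$$

*Proof.* The subgradient inequality and (2.5) give

$$\mathscr M_k(y)-\mathscr M_k(x^{k+1})\ge\mu_k\langle\hat x^k-x^{k+1},\,y-x^{k+1}\rangle\ge\mu_kd_k^2-\mu_kd_kD,$$

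where we split $y-x^{k+1}=(\hat x^k-x^{k+1})+(y-\hat x^k)$. As $\alpha_k\le2$, it follows that $h_k-\mathscr M_k(y)\le\delta^k+\mu_kd_kD$. Finally, $\delta^k\le r_k$, and $(\mu_kd_k)^2\le2\mu_{\max}r_k/B$ by (2.7). □

As in [10], let $K$ be the first infinite set in the following list: the serious iterations, the noisy iterations, the null iterations.

**Lemma 3.2 (The residual vanishes).** *We have $r_k\to0$ along $K$.*

*Proof.* *Serious iterations.* If $\hat c^k>0$ for all $k$, each serious iteration lowers $\hat c^k$ by at least $mr_k$. Otherwise, by (2.8), $\hat c^k\le0$ from some index on, and each later serious iteration lowers $\hat f^k$ by at least $mr_k$. These values are bounded and change at no other iteration, so $\sum_{k\in K}r_k<\infty$.

*Noisy iterations.* By (2.7) and (2.10), $r_k=\theta^k\le\mu_kD^2\to0$.

*Null iterations.* Here all iterations $k\ge k_0$ are null, with a common center $\hat x$ and value $\hat f$. For such $k$ put $s_k=\|x^{k+2}-x^{k+1}\|$. Since $q_{k+1}\ge q_k$,

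$$w_{k+1}\ge\mathscr M_{k+1}(x^{k+2})+q_k(x^{k+2}).\tag{3.1}$$

We insert in (3.1) each of the two minorants from (2.9).

The quadratic $\mathtt M^k+q_k$ equals $w_k$ at $x^{k+1}$, and by (2.5) the linear term of its expansion at that point is nonnegative on $X$. The first minorant therefore gives

$$w_{k+1}\ge w_k+\tfrac12\mu_{k_0}s_k^2 .\tag{3.2}$$

Moreover, $w_k\le\mathscr M_k(\hat x)\le\max(f(\hat x)-\hat f,\,c(\hat x))+\varepsilon^k$ is bounded above. Hence $w_{k+1}-w_k\to0$ and $s_k\to0$.

The second minorant, with Prop. 2.2, (2.1) and $\alpha_k\ge0$, gives

$$\mathscr M_{k+1}(x^{k+2})\ge h_k-m\delta^k-\Gamma s_k\ge\mathscr M_k(x^{k+1})+(1-m)\delta^k-\Gamma s_k .$$

Since $q_k$ is $\mu_{\max}D$-Lipschitz on $X$ and $r_k=\delta^k$, (3.1) now yields

$$(1-m)r_k\le w_{k+1}-w_k+(\Gamma+\mu_{\max}D)s_k\to0 .\qquad\square$$

## 4. Consequences for the Original Problem.

**4.1. Convergence results.** Following the proof of [10, Thm. 4.1], an accumulation point with its *limiting values and parameters* is a limit

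$$(\bar x,\bar f,\bar c,\bar\rho,\bar\sigma)=\lim\,(\hat x^k,\hat f^k,\hat c^k,\rho_k,\sigma_k)\quad\text{along a subsequence of }K.\tag{4.1}$$

We allow $\bar\rho=+\infty$, with the convention $\infty\cdot0=0$. Every accumulation point of the whole sequence $(\hat x^k,\hat f^k,\hat c^k)$ arises in this way. Indeed, for large $k$ the first index of $K$ that is at least $k$ has the same center and values as $k$, and the penalties range in the compact set $[0,\infty]\times[0,1]$.

**Theorem 4.1 (Asymptotic bounds; cf. [10, Thm. 4.1]).** *Apply Algorithm 2.1 to (1.1), with parameters in the ranges of Sec. 2, and assume (2.1), (2.2), (2.9) and (2.10). If the algorithm never stops, every limit (4.1) satisfies*

$$(1-\bar\sigma)\bar c_+\le\max\big(f(y)-\bar f-\bar\rho\,\bar c_+,\ c(y)-\bar\sigma\bar c_+\big)+\varepsilon\quad\text{for all }y\in X.\tag{4.2}$$

*In addition:*

*(i) If $\bar c>0$ and $\bar\rho\ge R:=\bar\sigma+\big(\max_X(f-c)-\bar f\big)/\bar c$, then $\bar c\le c(y)+\varepsilon$ for all $y\in X$.*

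*(ii) If $\bar c\le0$ and $c(y_0)<-\varepsilon$ for some $y_0\in X$, then $\bar f\le f(y)+\varepsilon$ for all $y\in X$ with $c(y)\le-\varepsilon$.*

*In particular, when $\bar c\le0$, the bound in (ii) holds on $X_\varepsilon=\{y\in X:c(y)\le-2\varepsilon\}$ if $\varepsilon>0$, and also if $\varepsilon=0$ and (1.1) has a Slater point.*

*Proof.* Fix $y\in X$. By Lem. 3.1, Lem. 3.2 and (2.2), along $K$,

$$(1-\sigma_k)\hat c_+^k\le\mathscr M_k(y)+o(1)\le\max\big(f(y)-\hat f^k-\rho_k\hat c^k_+,\ c(y)-\sigma_k\hat c^k_+\big)+\varepsilon^k+o(1).$$

Along the subsequence in (4.1) we have $\liminf\rho_k\hat c_+^k\ge\bar\rho\,\bar c_+$. Taking upper limits gives (4.2).

In case (i), $\bar\rho\ge R$ ensures that the maximum in (4.2) equals its second entry. Adding $\bar\sigma\bar c$ to both sides gives the claim.

In case (ii), (4.2) reads $\max(f(y)-\bar f,\,c(y))\ge-\varepsilon$. This proves the bound when $c(y)<-\varepsilon$. When $c(y)=-\varepsilon$, apply it at $y+t(y_0-y)$, where $c<-\varepsilon$ for $t\in(0,1]$, and let $t\downarrow0$.

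For the last assertion, take as $y_0$ any point of $X_\varepsilon$ if $\varepsilon>0$, and a Slater point if $\varepsilon=0$. □

**4.2. Comparison with earlier work.**

*The statement.* Three assumptions of [10] were not needed: that $X$ is polyhedral, that $1-\sigma_k+\rho_k$ stays away from $0$, and that $\beta_k$ stays away from $-1$. The four conditions that we made explicit enter [10] as follows.

- **Errors.** Condition [10, (4.1)] is written for the $k$-th cuts only, but the proof there applies it to the whole $k$-th model. That use is (2.2). The first condition implies the second if $\varepsilon^k$ is constant, as in the application in [10], but not in general (Example 5.1).
- **Prox-parameter.** The printed rule at noisy iterations is $\mu_{k+1}\le\mu_k-\Delta$, with $\Delta>0$. It is used only in [10, Lem. 3.2], to infer (2.10). That inference is invalid, because intervening null iterations can raise $\mu_k$ again (Example 5.2). We assume (2.10) in its place.
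- **Penalties.** The proof in [10] defines $\bar\rho$ and $\bar\sigma$ as in (4.1). Arbitrary subsequences cannot be allowed (Example 5.3).
- **Zero error.** The proof of item (ii) in [10] needs $-2\varepsilon<-\varepsilon$. For $\varepsilon=0$, nonemptiness of $X_0$ is not enough (Example 5.4), so we assume a Slater point, as does [10, Cor. 4.1].

The printed prox-parameter rule can be kept when the bundle is never compressed. This follows from the compactness argument of Kelley [3].

**Proposition 4.2 (Uncompressed bundles).** *Suppose Step 5 always adds the new cuts and discards none. Then Thm. 4.1 remains true with (2.10) replaced by the rule $\mu_{k+1}\le\mu_k-\Delta$ at noisy iterations.*

*Proof.* Only the case in which $K$ is the set of noisy iterations needs attention. There are then infinitely many null iterations, since $\mu_k$ stays positive. Let $j<k$ be two of them, both after the center has stopped changing. The proof of Prop. 2.2 works for any admissible penalties, so its conclusion holds for iteration $j$ with $\tau^k,h_k$ in place of $\tau^j,h_j$. The cuts at $x^{j+1}$ are still in the bundle, whence

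$$0\le\delta^k\le h_k-\mathscr M_k(x^{k+1})\le m\delta^j+\Gamma\|x^{k+1}-x^{j+1}\| .$$

Fixing $j$ shows that the upper limit $\bar\delta$ of $\delta^k$ over null iterations is finite. Now let $j<k$ run through a subsequence on which $\delta^k\to\bar\delta$ and $x^{k+1}$ converges. This gives $\bar\delta\le m\bar\delta$, so $r_k\to0$ along the null iterations. Each sufficiently late noisy iteration shares its center and penalties with the next null one. Thus (4.1) is also a limit along null iterations, and the proof of Thm. 4.1 applies. □

*The proof.* The division into three regimes and the telescoping at serious steps are standard. Inequality (3.2) and its pairing with the newest cut are also classical: see [1] and [10, Lem. 3.3], and [6, Lem. 2 and 3] for a recent version with exact oracles. Prop. 2.2 and the deduction of the theorem from the model bound follow [10].

The closest precedent for Lem. 3.1 is Kiwiel's analysis [4]. It bounds an optimality measure by the predicted decrease when noise is acceptable, and by a separate estimate involving the aggregate error when it is not. For exact oracles, the analyses in [2, 7] use the single scalar $h_k-w_k$. They rely on $\mathscr M_k(\hat x^k)\le h_k$, which can fail here. In the second and third rows of Example 5.2, respectively, $h_k-w_k$ and $\delta^k$ vanish although the model gap is large.

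Our contribution is to work with $\max(\delta^k,\theta^k)$, which has no such defect. The aggregate error and the aggregate subgradient then require no limit analysis in any regime, and the noisy case becomes one line. In the null case, the Lipschitz bound on $q_k$ also replaces the second expansion of squares in [10], together with its normal-cone estimate and its bound on $G^k$.

## 5. Examples: Why the Four Conditions Are Needed.

Each run below satisfies the hypotheses printed in [10, Thm. 4.1] and never stops. We take $\mathrm{TOL}=0$ and $\alpha_k=\beta_k=\sigma_k=0$, so that $\theta^k=\frac12\mu_kd_k^2$. Unless stated otherwise, $X=[-1,1]$, $x^0=1$, $m=\frac12$ and $\rho_k=0$.

**Example 5.1 (An old inaccurate cut).** Let $f(y)=y$, $c\equiv-1$ and $\mu_k=1$, and keep all cuts. The oracle is exact, except that $\ell_c^0(y)=-y$. The errors of the individual cuts therefore have upper limit $0$.

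At a center $t\in(0,1]$, the model on $X$ is $\max(y-t,-y)$. Hence $x^{k+1}=t/2$ and $\delta^k=t/2\ge\theta^k$, and the iteration is serious. Thus $\bar f=0$ and $\bar c=-1$. With $\varepsilon=0$ and $y=-1$, (4.2) would read $0\le-1$.

**Example 5.2 (An oscillating prox-parameter).** Let $X=[0,20]$, $f(y)=10-3y$, $c\equiv-100$, $m=0.9$, $x^0=0$ and $\ell_f^0(y)=-3y$. The constraint is evaluated exactly, and the bundle keeps the two most recent oracle answers. Then $\hat f^k=h_k=0$, and the following five iterations repeat forever.

| Newest $f$-cut | $\mu_k$ | $x^{k+1}$ | $\delta^k$ | $\theta^k$ | Cut returned | $f^{k+1}$ | Type |
|---|---|---|---|---|---|---|---|
| $-3y$ | $5/2$ | $6/5$ | $18/5$ | $9/5$ | $5-5y$ | $-1$ | null |
| $5-5y$ | $5/2$ | $2$ | $5$ | $5$ | $10-5y$ | $0$ | null |
| $10-5y$ | $5/2$ | $2$ | $0$ | $5$ | none | none | noisy |
| $10-5y$ | $1/4$ | $20$ | $90$ | $50$ | $-4y$ | $-80$ | null |
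| $-4y$ | $1/4$ | $16$ | $64$ | $32$ | $-3y$ | $-48$ | null |

In every row the newest cut is the only active piece of the model at $x^{k+1}$. It therefore equals $\mathtt M^k$, and (2.9) holds. The printed rule holds with $\Delta=9/4$. All $f$-cuts lie below $f$ on $X$, so (2.2) holds with $\varepsilon=0$. Yet at $y=20$, (4.2) would read $0\le-50$.

**Example 5.3 (Penalty limits outside $K$).** Let $f(y)=1-y$, $c(y)=\max(1+y,-2y)$ and $\mu_k=\frac12$. The oracle is exact, except that it underestimates $f$ by $1$ at positive points. Thus $\varepsilon=0$.

At a new center $t\in(0,1]$, keep only the cuts at $t$ and take $\rho_k=2$. The model on $X$ is $1+y$, so $x^{k+1}=-1$ and $\delta^k=1+t\ge\theta^k$, and the iteration is null. Add the new cuts and take $\rho_{k+1}=0$. The model becomes $\max(1+t-y,\,1+y,\,-2y)$, which satisfies (2.9) and produces a serious step to $t/2$.

Along the null iterations the limits are $\bar f=0$, $\bar c=1$ and $\bar\rho=2$. At $y=-\frac13$, (4.2) would read $1\le\frac23$.

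**Example 5.4 (No Slater point).** Let $f(y)=y$, $c(y)=(y_+)^2$ and $\mu_k=4$. Use an exact oracle and keep only the latest cuts.

At a center $t\in(0,1]$, the model is $\max(y-t,\,2ty-t^2)$. Hence $x^{k+1}=t/2$ and $\delta^k=t^2=2\theta^k$, and the iteration is serious. Thus $\bar f=\bar c=0$. The set $X_0=[-1,0]$ is nonempty, but $\bar f>f(-1)$.

## Conclusions.

On a compact set, the noise test of the constrained bundle method also provides an optimality certificate for the model. Under the conditions of Sec. 2, the asymptotic bounds of van Ackooij and Sagastizábal follow from the vanishing of this one scalar. The examples also bear on implementations: old inaccurate cuts count toward the final error, and a method that compresses its bundle needs a safeguard on the prox-parameter after noise is detected.
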